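# A cube-root barrier for all-in-or-all-out selection of random effects in high-dimensional longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small a random effect can be selected by penalizing the rows of the Cholesky factor of the random-effects covariance matrix, as in the clustering method of Yang and Wu (2023). We study global minimizers of the penalized likelihood over a bounded parameter set. There are $n$ subjects with a fixed number of visits, boundedly many true effects, and $q$ candidate random slopes with i.i.d., bounded, symmetric covariates. The numbers of subjects and candidate fixed effects are at most polynomial in $q$, and $\log q=o(n)$. If the covariates are compound symmetric over visits, as baseline covariates are, the worst-case variance threshold of the best row penalty has order $[\{\log q+\min(q,n^{1/3})\}/n]^{1/2}$. The lower bound covers every nonnegative penalty function common to the rows, even one chosen from the data. SCAD and MCP attain it after their tuning parameter is enlarged. The optimal order over all procedures, $(\log q/n)^{1/2}$, is recovered by also charging for the square of the number of selected rows. Without compound symmetry, that charge is unnecessary. The cube-root lower bound extends to mixtures with a known number of clusters.

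**KEYWORDS**
Cholesky decomposition, global minimizer, linear mixed-effects models, nonconcave penalty functions, selection threshold

## 1 | INTRODUCTION

Longitudinal studies often record many covariates whose effects may vary between subjects. In a linear mixed-effects model (LMM), a popular way to find these random effects is to write their covariance matrix as $\sigma^2LL^T$ and penalize the norm of each row of $L$ (Ibrahim *et al.*, 2011; Li *et al.*, 2018). An effect then enters or leaves together with all of its covariances. Yang and Wu (2023) built a clustering method on this "all-in-or-all-out" principle. Within a cluster, they obtained a consistent and sparsistent local minimizer for a general class of penalties, with exponentially many candidates and an unpenalized random intercept.

In this paper, we ask what the principle costs. If the penalty function can be chosen freely, how small a variance can the penalized likelihood select? In linear regression, under suitable design conditions, the global minimizer with a concave penalty selects coefficients of the optimal order $(\log p/n)^{1/2}$ (Zhang and Zhang, 2012). One might expect the same for variances. However, a row penalty charges for $\kappa$ rows, while those rows release about $\kappa^2/2$ parameters. We will show that no choice of penalty function compensates for this.

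The closest results do not address the question. (1) Bondell *et al.* (2010), Ibrahim *et al.* (2011), and Du *et al.* (2013) work in fixed dimension. (2) Li *et al.* (2018) and Yang and Wu (2023) allow diverging dimension but study local minimizers near the truth. (3) Thompson *et al.* (2025) bound the Kullback–Leibler error of a subset-selection estimator with a diagonal covariance matrix, where the extra parameters are absent. (4) Fan and Li (2012) use a proxy covariance matrix, and Hermann and Holzmann (2023) penalize individual entries in a moment regression, so both concern other criteria.

Our contributions are as follows. First, we prove a lower bound that holds for all row penalties at once. Second, we match it by analyzing the global SCAD and MCP minimizers with an unstructured covariance matrix. Third, we identify exactly which designs in our class produce the barrier, and give a modification that removes it. To our knowledge, neither the barrier nor its order has appeared in the literature.

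Section 2 presents the results for one cluster, and Section 3 extends the lower bound to mixtures. Section 4 concludes. Complete proofs are in the Supporting Information.

## 2 | LMM WITH A DIVERGING NUMBER OF CANDIDATE RANDOM EFFECTS

Each of $n$ independent subjects is observed at $m\ge2$ visits, with $m$ fixed. The model is

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N(0,\sigma^2D),\quad \epsilon_i\sim N(0,\sigma^2I_m),\tag{1}$$

where $b_i$, $\epsilon_i$, and the design are independent. The two designs are drawn from one list of covariates:

$$X_i=(\mathbf 1,z_{i1},\dots,z_{ip}),\qquad Z_i=(\mathbf 1,z_{i1},\dots,z_{iq}).$$

Index 0 refers to the intercepts, and $p$ and $q$ depend on $n$. Write $\Psi=\sigma^2D$. Given the design, $y_i$ is normal with mean $\mu_i=X_i\beta$ and covariance $\Sigma_i=\sigma^2I+Z_i\Psi Z_i^T$. Let $\ell(\theta)$ be the log likelihood of $\theta=(\beta,D,\sigma^2)$.

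A star denotes a true value, which may depend on $n$. The true effects are $\mathcal J=\{j\ge1:\beta_j^*\ne0\}$ and $\mathcal K=\{k\ge1:D^*_{kk}>0\}$. The other nonintercept effects are called *false*. An estimator *selects correctly* if its nonzero nonintercept effects are exactly the true ones.

### 2.1 | Penalized likelihood with row penalties

If $D=LL^T$, the $k$th row of $L$ has norm $\sqrt{D_{kk}}$. The doubly penalized objective can therefore be written as

$$Q_n(\theta)=-\ell(\theta)+n\sum_{j=1}^pP_1(|\beta_j|)+n\sum_{k=1}^qP_2(\sqrt{D_{kk}}).\tag{2}$$

Profiling out $\sigma^2$ gives objective (5) of Yang and Wu (2023), up to the scaling of the penalties. By a *penalty* we mean any function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. For an arbitrary fixed $R>1$, we minimize over the compact set

$$\mathbb T=\{\theta:\ \|\beta\|\le R,\ D\succeq0,\ \operatorname{tr}D\le R,\ R^{-1}\le\sigma^2\le R\}.$$

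### 2.2 | Regularity conditions

We assume the following throughout.

**(A1)** The $z_{ik}$ are i.i.d. copies of a fixed bounded random vector $z\in\mathbb R^m$. The vectors $z$ and $-z$ have the same law, and $zz^T$ is not almost surely constant.

**(A2)** $\theta^*\in\mathbb T$ and $|\mathcal J|+|\mathcal K|=O(1)$.

**(A3)** $\log(np)=O(\log q)$ and $\log q=o(n)$.

Let $\Omega=E(zz^T)$. The design is *compound symmetric* if $\Omega=\alpha_1I+\alpha_2\mathbf 1\mathbf 1^T$ for some $\alpha_1,\alpha_2$. Examples are covariates that stay constant over visits and covariates that are i.i.d. over visits.

The upper bounds use penalties of the following type.

**(B)** $P_\lambda$ is continuous and nondecreasing. For fixed $c_P,C_P>0$, it is constant on $[C_P\lambda,\infty)$ and satisfies $c_P\lambda\min(t,\lambda)\le P_\lambda(t)\le C_P\lambda^2$.

SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) with fixed shape parameters satisfy (B).

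### 2.3 | Asymptotic properties

Define

$$\rho_n=\Big(\frac{\log q}{n}\Big)^{1/2},\qquad \zeta_n=\Big\{\frac{\min(q,n^{1/3})}{n}\Big\}^{1/2}.$$

Thus $\zeta_n=n^{-1/3}$ as soon as $q\ge n^{1/3}$.

**Theorem 1 (Cube-root barrier).** *Let the design be compound symmetric. Let $\mathcal J=\emptyset$ and $D^*=\operatorname{diag}(D^*_{00},v_n,0,\dots,0)$, where $\beta_0^*\in(-R,R)$, $D_{00}^*\in(0,R)$, and $\sigma^{*2}\in(R^{-1},R)$ are fixed. If $0<v_n=o(\zeta_n)$, then with probability tending to 1 there are no penalties $P_1,P_2$ for which a global minimizer of (2) selects correctly.*

One event serves for all penalties. Hence choosing among these minimizers by BIC, by cross-validation, or even with knowledge of the truth cannot succeed.

The exponent has a heuristic explanation. The scores for the covariances of $\kappa$ false effects form a random matrix with eigenvalues of order $\sqrt{n\kappa}$. Give each false effect a small variance $u$, and align their correlations with that matrix. The log likelihood then gains about $u\sqrt{n\kappa}$ per row. Under compound symmetry, the added average covariance $\kappa u\Omega$ can be taken out of the residual and intercept variances, provided $\kappa u$ is small.

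A true effect of variance $v$, fitted at variance $u$, gains about $nuv$ and pays the same penalty as each false row. The false rows are the better bargain when $\kappa\gg nv^2$. For $u$ of order $v$, this is compatible with $\kappa u\ll1$ exactly when $v\ll n^{-1/3}$. The proof is in Section S2.

**Theorem 2 (Failure of the usual tuning).** *Let the design be compound symmetric. Let the true effects and their parameters be fixed, with the bounds involving $R$ strict and $D^*$ positive definite on $\{0\}\cup\mathcal K$. If the penalties are nonrandom and $\sup P_1+\sup P_2=o(\zeta_n^2)$, then with probability tending to 1 every global minimizer of (2) contains a false effect.*

Theorem 2 applies to SCAD and MCP with the customary $\lambda\asymp\rho_n$ whenever $\log q=o(n^{1/3})$. In that case a sparsistent local minimizer is not global, even though all true effects are strong.

**Theorem 3 (Matching upper bounds).** *Let $P_1=P_2=P_\lambda$ satisfy (B), with $\lambda=a\omega_n$. Consider any of the following cases:*

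*(a) $\omega_n=\rho_n+\zeta_n$, and the objective is (2);*

*(b) $\omega_n=\rho_n$, the design is not compound symmetric, and the objective is (2);*

*(c) $\omega_n=\rho_n$, and the objective is $Q_n(\theta)+a\,|\{k\ge1:D_{kk}>0\}|^2$.*

*There is a constant $a_0$ such that, for every fixed $a\ge a_0$, if*

$$\min_{j\in\mathcal J}|\beta_j^*|\ge a_0\lambda,\qquad \min_{k\in\mathcal K}D^*_{kk}\ge a_0\lambda,$$

*then with probability tending to 1 every global minimizer selects correctly.*

No limit is placed on the number of selected effects. The proof (Section S3) shows that $\kappa$ false random effects of total variance $\tau$ contribute at most a multiple of $\kappa\log q+\min(\kappa^2,\tau\sqrt{n\kappa})$ to the log likelihood. The second term has no logarithmic factor, which is why the bounds match.

A standard application of Fano's inequality (Section S4) shows that no procedure selects variances of order $o(\rho_n)$ uniformly. Together, the results give the worst-case thresholds in Table 1.

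**TABLE 1** Order of the smallest selectable variance under (A1)–(A3)

| Procedure | Compound symmetric design | Other designs |
|---|---|---|
| Global minimizer with the best row penalty | $\rho_n+\zeta_n$ | $\rho_n$ |
| Row penalty with the quadratic charge | $\rho_n$ | $\rho_n$ |
| Best possible procedure | $\rho_n$ | $\rho_n$ |

For example, take $q=n$ baseline covariates. Every row penalty needs at least order $v^{-3}$ subjects to select a variance $v$, whereas order $v^{-2}\log(1/v)$ suffices with the quadratic charge.

## 3 | CLUSTERING VIA A MIXTURE OF LMM

Now suppose that a subject belongs to cluster $g\in\{1,\dots,G\}$ with probability $\pi_g$, and then follows (1) with parameter $\theta_g\in\mathbb T$. The number $G$ is fixed and known. With $\phi$ the normal density and with cluster-specific penalties, the observed-data objective is

$$-\sum_{i=1}^n\log\sum_{g=1}^G\pi_g\phi(y_i;\mu_{ig},\Sigma_{ig})+n\sum_{g=1}^G\Big\{\sum_{j=1}^pP_{g1}(|\beta_{gj}|)+\sum_{k=1}^qP_{g2}(\sqrt{D_{g,kk}})\Big\}.\tag{3}$$

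**Theorem 4 (Barrier for mixtures).** *Let the design be compound symmetric. Suppose the true mixing proportions are fixed and positive, and the fixed intercepts are distinct. Let cluster 1 be as in Theorem 1, with $0<v_n=o(\zeta_n)$, and let the other clusters be of the same form with no random slope. With probability tending to 1, there are no penalties for which a global minimizer of (3) selects random slope 1 in exactly one cluster and no other nonintercept effect.*

Theorem 4 is proved together with Theorem 1, because that argument uses only smoothness and identifiability of the correctly selected model.

## 4 | CONCLUSION

We found the selection threshold of all-in-or-all-out penalization under (A1)–(A3). For compound symmetric designs with $q\ge n^{1/3}$ and $\log q=O(n^{1/3})$, it is $n^{-1/3}$. No reshaping of the penalty improves this order, while an additional charge proportional to the number of covariance parameters restores the optimal one.

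The results concern global minimizers and a penalty function shared by the rows. They do not cover adaptive weights, and an algorithm that stops at a local minimizer may behave differently. Open directions include: (1) correlated or unbounded candidates; (2) a matching upper bound for mixtures; and (3) exact constants and the size of the effect at moderate $n$, which we have not studied numerically.

## SUPPORTING INFORMATION

Positive constants $c,C$ may change between lines. They do not depend on $n$ or on the tuning constant $a$. "W.h.p." means on an event whose probability tends to 1. Matrix norms are Frobenius norms unless marked otherwise. We drop the subscript $n$ from $\zeta$, $\omega$, and $v$.

### S1 | Preliminaries

Put $g=\Sigma^{-1}(y-\mu)$ and $\chi=(y-\mu)^T\Sigma^{-1}(y-\mu)$. For positive definite $\Sigma$ and $\Sigma+\Delta$, concavity of $\log\det$ and completion of the square give

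$$\log\frac{\phi(y;\mu+e,\Sigma+\Delta)}{\phi(y;\mu,\Sigma)}\ge g^Te+\tfrac12\langle gg^T-\Sigma^{-1},\Delta\rangle-\tfrac12(e+\Delta g)^T(\Sigma+\Delta)^{-1}(e+\Delta g).\tag{S1}$$

By its closed form, the squared Hellinger distance between these two densities is comparable, with constants depending only on $m$, to

$$\min\{1,\ \|\Sigma^{-1/2}e\|^2+\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|^2\}.\tag{S2}$$

For a conditional density $f$, let $h^2(f)=E\int(\sqrt f-\sqrt{f^*})^2dy$, where $E$ averages over the design. We write $h(\theta)$ when $f$ has parameter $\theta$.

Set $z_{i0}=\mathbf 1$, $T_{i,kk}=z_{ik}z_{ik}^T-\Omega$, and $T_{i,kl}=z_{ik}z_{il}^T+z_{il}z_{ik}^T$ for $k<l$. Then

$$\Sigma_i=\bar\Sigma+\sum_{0\le k\le l,\ l\ge1}\Psi_{kl}T_{i,kl},\qquad \bar\Sigma=\sigma^2I+\Psi_{00}\mathbf 1\mathbf 1^T+\Big(\sum_{k\ge1}\Psi_{kk}\Big)\Omega.\tag{S3}$$

Let $\eta(\theta)$ list $\beta$, the upper triangle of $\bar\Sigma$, and the $\Psi_{kl}$ in the first sum. Define $\delta(\theta)=\|\eta(\theta)-\eta(\theta^*)\|$, and let $\tau(\theta)$ be the sum of $\Psi_{kk}$ over false random effects.

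**Lemma 1.** *On $\mathbb T$, $\delta\le Ch$. If the design is not compound symmetric, then also $\tau\le Ch$.*

*Proof.* Let $Y=\|\mu_i-\mu_i^*\|^2+\|\Sigma_i-\Sigma_i^*\|^2$. By (A1), the $T_{i,kl}$ are centered and mutually orthogonal in $L^2$, with norms bounded above and below. The columns of $X_i$ are also orthogonal in $L^2$. Hence $EY\asymp\delta^2$.

Next, $EY^2\le C\delta^4$. For the terms $T_{i,kk}$, this is the fourth-moment bound for sums of independent bounded centered variables. For the other terms, multiply the $z_{ik}$ by independent signs and condition on the $z_{ik}$. Then use Bonami's inequality: a polynomial $F$ of degree at most two in independent signs has $EF^4\le81(EF^2)^2$ (O'Donnell, 2014, Chapter 9).

The eigenvalues of $\Sigma_i^*$ are bounded above and below. So (S2) and the Paley–Zygmund inequality give $h^2\ge c\min(1,\delta^2)$. This proves the first claim, because $\delta$ is bounded on $\mathbb T$.

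For the second claim, project $\bar\Sigma-\bar\Sigma^*$ orthogonally to $I$ and $\mathbf 1\mathbf 1^T$. This gives $|\sum_{k\ge1}(\Psi_{kk}-\Psi^*_{kk})|\le C\delta$, and the true effects contribute at most $C\delta$ to the sum. ∎

### S2 | Proofs of Theorems 1, 2, and 4

#### S2.1 | The correctly selected model

Let $\gamma$ list $\sigma^2$ and the entries of $\beta$ and $\Psi$ that belong to the intercepts and true effects. For Theorem 4, let it list the free mixing proportions and $(\beta_0,\sigma^2,\Psi_{00},\Psi_{01},\Psi_{11})$ for every cluster. Its dimension is fixed, and $\gamma^*$ converges.

Write $\ell(\gamma;E)$ for the log likelihood when $E_i$ is added to $\Sigma_i$. In the mixture, this is done in one designated cluster, and the statements below hold for each of the $G$ choices. Let $U_i(\gamma)$ be the gradient with respect to $E_i$ at zero. It equals $\frac12(g_ig_i^T-\Sigma_i^{-1})$, multiplied in the mixture by a positive posterior probability. We use four facts.

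**(F1)** On a small fixed ball around $\gamma^*$, and for $E_i\succeq-cI$, the derivatives of orders one to three of the $i$th term are bounded by $\Lambda_i=C(1+\|y_i\|)^C$. This holds because the design is bounded and the covariance matrices are bounded below.

**(F2)** At $\gamma^*$, both $E\operatorname{tr}(U_i\Omega U_i\Omega)$ and $E(\mathbf 1^TU_i\Omega U_i\mathbf 1)$ have positive limits, because $g_i$ has full support and $\Omega\ne0$.

**(F3)** W.h.p., $-\nabla^2\ell\succeq cnI$ on the ball and, after relabeling clusters, every admissible $\gamma$ satisfies

$$\ell(\gamma)-\ell(\gamma^*)\le O_p(\sqrt n)\|\gamma-\gamma^*\|-cn\|\gamma-\gamma^*\|^2.$$

This follows from the uniform law of large numbers on a compact set and a Taylor expansion, once the limit of $\gamma^*$ is identifiable with nonsingular information. For one cluster, both properties follow from the orthogonality in (S3) and the linear independence of $I$ and $\mathbf 1\mathbf 1^T$. The mixture reduces to this case, since distinct normal densities are linearly independent over polynomials in $y$ and the distinct intercepts fix the labels.

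**(F4)** Suppose the i.i.d. functions $\varphi_i(\gamma)$ are centered on a ball of radius $t$ around $\gamma^*$, possibly within a coordinate subspace, and have gradients bounded by $C\Lambda_i$. Then

$$E\sup_\gamma\Big|\sum_i\{\varphi_i(\gamma)-\varphi_i(\gamma^*)\}\Big|^2\le Cnt^2.$$

This is the maximal inequality for a finite-dimensional Lipschitz class (van der Vaart and Wellner, 1996, Theorem 2.14.1).

#### S2.2 | A block of false effects

Take $\kappa=\lfloor\min(q,n^{1/3})/2\rfloor$, and fix a set $F\subset\{1,\dots,q\}$ of $\kappa$ indices outside $\mathcal J\cup\mathcal K$. Then $\kappa\to\infty$, $\zeta\asymp\sqrt{\kappa/n}$, and $\kappa\zeta\le1$. The columns $Z_{iF}$ are independent of $y_i$ and of the function $U_i(\cdot)$.

The next lemma aligns a correlation matrix with noise, an idea familiar from semidefinite relaxations (e.g., Montanari and Sen, 2016).

**Lemma 2.** *Let $\varepsilon_n\to0$. W.h.p. there is a $\kappa\times\kappa$ correlation matrix $\Gamma$ such that $H_i=Z_{iF}\Gamma Z_{iF}^T-\kappa\Omega$ satisfies*

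$$\ell(\gamma;wH)-\ell(\gamma)\ge c\,\kappa n\zeta w$$

*for all $\|\gamma-\gamma^*\|\le\varepsilon_n$ and $0\le w\le\varepsilon_n\zeta$.*

*Proof.* Let $M(\gamma)$ have zero diagonal and entries $M_{jl}(\gamma)=\sum_iz_{ij}^TU_i(\gamma)z_{il}$ for distinct $j,l\in F$. Put $M=M(\gamma^*)$, and first condition on the $U_i=U_i(\gamma^*)$.

By (F1) and (F2), w.h.p. the conditional moments satisfy $EM_{jl}^2\asymp n$ and $EM_{jl}^4\le Cn^2$. Entries with disjoint index pairs are conditionally independent, so $\operatorname{var}\|M\|^2\le Cn^2\kappa^3$. Thus $\|M\|^2\asymp n\kappa^2$ w.h.p.

For a unit vector $x$, $x^TMx$ is a sum of conditionally independent centered variables with subexponential norms at most $C\|U_i\|$. Bernstein's inequality and a $1/4$-net of size $9^\kappa$ give, w.h.p.,

$$\|M\|_{\rm op}\le C\Big\{\Big(\kappa\sum_i\|U_i\|^2\Big)^{1/2}+\kappa\max_i\|U_i\|\Big\}\le C_1\sqrt{n\kappa}.$$

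On this event, $\Gamma=I+M/(C_1\sqrt{n\kappa})$ is a correlation matrix.

The derivative of $\ell(\gamma;wH)$ at $w=0$ is

$$\sum_{j\in F}\sum_i\langle U_i(\gamma),z_{ij}z_{ij}^T-\Omega\rangle+\frac{\langle M(\gamma),M\rangle}{C_1\sqrt{n\kappa}}.$$

Apply (F4) to each index and each pair of indices. Uniformly in $\gamma$, the first term is $O_p(\kappa\sqrt n)$ and $\|M(\gamma)-M\|=o_p(\kappa\sqrt n)$. The derivative is therefore at least $c\kappa\sqrt{n\kappa}\asymp\kappa n\zeta$.

For the remainder, split $M=M^{(-i)}+M^{(i)}$, where $M^{(i)}$ is the contribution of subject $i$. Independence and the zero diagonal give

$$E\,\Lambda_i\|Z_{iF}M^{(-i)}Z_{iF}^T\|^2\le CE\|M^{(-i)}\|^2\le Cn\kappa^2.$$

Also $\|Z_{iF}M^{(i)}Z_{iF}^T\|\le C\kappa^2\Lambda_i$ and $E\,\Lambda_i\|Z_{iF}Z_{iF}^T-\kappa\Omega\|^2\le C\kappa$. Since $\kappa^3\le n$, it follows that $\sum_i\Lambda_i\|H_i\|^2=O_p(n\kappa)$.

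Finally, $wH_i\succeq-w\kappa\Omega$ and $w\kappa\le\varepsilon_n$, so (F1) applies. The Taylor remainder is $O_p(n\kappa)w^2=o_p(1)\,\kappa n\zeta w$. ∎

#### S2.3 | Proof of Theorems 1 and 4

Suppose a global minimizer has the stated support, and denote its parameters by $\hat\gamma$. In the mixture, designate the cluster that contains the selected slope and suppress its label. Put

$$u=\hat D_{11}>0,\qquad x_1=n\zeta u,\qquad x_2=\min(1,\sqrt{nu}).$$

We derive incompatible bounds on $nP_2(\sqrt u)$. All $O_p$ and $o_p$ terms are bounded by quantities depending on the data alone, and not on the penalties or the minimizer.

*Localization.* The true parameter with its slope removed has zero penalty. Its log likelihood is $\ell(\gamma^*)-O_p(\sqrt n\,v+nv^2)$. Since penalties are nonnegative, (F3) gives

$$\|\hat\gamma-\gamma^*\|=O_p(v+n^{-1/2})=o_p(\zeta).$$

In particular, $u=o_p(\zeta)$ and $\kappa u=o_p(1)$. By (F1), the derivative of $\ell$ in any fixed entry of $\Psi$, true or false, is $o_p(n\zeta)$ at such distances from the truth.

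*Deleting the true effect.* First set $\Psi_{01}=0$, and then set $\Psi_{11}=0$. When $\Psi_{01}=0$ in all clusters, the score for $\Psi_{01}$ is odd in $z_{i1}$. The true law is invariant under $z_{i1}\mapsto-z_{i1}$, so this score is centered. By (F4), it is uniformly $O_p(\sqrt n)$.

By (F3) and $|\hat\Psi_{01}|\le C\sqrt u$, the first move lowers $\ell$ by at most

$$O_p(\sqrt n)|\hat\Psi_{01}|-cn\hat\Psi_{01}^2\le O_p(1)x_2.$$

The second lowers it by at most $o_p(1)x_1$. Optimality gives

$$nP_2(\sqrt u)\le o_p(1)x_1+O_p(1)x_2.\tag{S4}$$

*Inserting one false effect.* For $j\in F$, the score for $\Psi_{0j}$ is $S_j(\gamma)=2\sum_i\mathbf 1^TU_i(\gamma)z_{ij}$. By (F2), (F4), and the central limit theorem, any fixed number of the $S_j(\hat\gamma)/\sqrt n$ converge jointly to i.i.d. nondegenerate normal variables. Given $K$, a sufficiently large fixed subset of $F$ therefore contains a $j$ with $|S_j(\hat\gamma)|\ge K\sqrt n$, with limiting probability as close to 1 as desired.

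Add the random effect $b_j=tb_0+b_j'$. Here $t$ has the sign of $S_j(\hat\gamma)$, $|t|=x_2/\sqrt{Rn}$, and the independent normal variable $b_j'$ is chosen to make $D_{jj}=u$. This is possible because $t^2\hat D_{00}\le u$, and the new parameter lies in $\mathbb T$.

The new entries are $\Psi_{0j}=t\hat\Psi_{00}$ and $\Psi_{1j},\Psi_{jj}=O(u)$. The Taylor remainder is at most $Cn(t^2+u^2)\le Cx_2+o_p(1)x_1$. Optimality gives

$$nP_2(\sqrt u)\ge(cK-C)x_2-o_p(1)x_1.\tag{S5}$$

*Inserting a block.* Starting again from $\hat\gamma$, set

$$\sigma'^2=\frac{\hat\sigma^2}{1+\alpha_1\kappa u},\quad w=\sigma'^2u,\quad \Psi_{00}'=\hat\Psi_{00}-\alpha_2\kappa w,\quad \Psi'_{11}=w,\quad\Psi'_{FF}=w\Gamma.$$

Keep the correlation of $b_0$ and $b_1$ unchanged, and make the block independent of both. Since $\kappa u=o_p(1)$, the new parameter lies in $\mathbb T$ w.h.p. Every nonzero penalized row has norm exactly $\sqrt u$, so the penalty increases by exactly $\kappa nP_2(\sqrt u)$.

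By compound symmetry, the new covariance of subject $i$ is $\Sigma_i(\gamma')+wH_i$. Here $\gamma'$ differs from $\hat\gamma$ only in $\Psi_{01}$ and $\Psi_{11}$, each by at most $C\kappa u$. Thus $|\ell(\gamma')-\ell(\hat\gamma)|=o_p(1)\kappa x_1$. Lemma 2, with $\varepsilon_n\to0$ sufficiently slowly, and optimality give

$$nP_2(\sqrt u)\ge cx_1.\tag{S6}$$

Adding (S5) and (S6) and comparing with twice (S4) yields

$$\{c-o_p(1)\}x_1+\{cK-C-O_p(1)\}x_2\le0,$$

where the $O_p(1)$ term does not depend on $K$. Since $x_1,x_2>0$, the limiting probability of this inequality can be made arbitrarily small by taking $K$ large. ∎

#### S2.4 | Proof of Theorem 2

Suppose a global minimizer contains no false effect. Comparison with the truth and (F3) give $\|\hat\gamma-\gamma^*\|=o_p(\zeta)$. Choose $\varepsilon_n\to0$ so slowly that $\varepsilon_n\ge\zeta$ and $\sup P_2=o(\varepsilon_n\zeta^2)$, and put $w=\varepsilon_n\zeta$.

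Insert the independent block $\Psi_{FF}=w\Gamma$. Subtract $\alpha_1\kappa w$ from $\sigma^2$ and $\alpha_2\kappa w$ from $\Psi_{00}$, leaving the rest of $(\beta,\Psi)$ unchanged. The new parameter is admissible w.h.p., because $\kappa w\to0$.

By Lemma 2, the log likelihood increases by at least $c\kappa n\varepsilon_n\zeta^2$. The penalty increases by at most $(\kappa+|\mathcal K|)n\sup P_2$, which is of smaller order. This contradicts optimality. ∎

### S3 | Proof of Theorem 3

Write $\ell^*=\ell(\theta^*)$. We work on the event that $\ell^*\ge-Cn$, $\sum_i\|y_i-\mu_i^*\|^2\le Cn$, and $\max_i\|y_i\|\le n$, which holds w.h.p. On $\mathbb T$, $\ell(\theta)\le Cn-\frac12\sum_i\chi_i(\theta)$. Consequently,

$$\ell(\theta)-\ell^*\le Cn,\qquad\text{and}\qquad \sum_i\chi_i(\theta)\le Cn\ \text{ whenever }\ \ell(\theta)-\ell^*\ge-n.\tag{S7}$$

#### S3.1 | The likelihood gained by false effects

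In this section, $\kappa(\theta)$ is the number of nonzero false random effects. Let $\nu(\theta)$ be one plus the number of nonzero false effects of either kind.

**Lemma 3.** *W.h.p., for all $\theta\in\mathbb T$,*

$$\ell(\theta)-\ell^*\le-cnh^2+C\{\nu\log q+\min(\kappa^2,\tau\sqrt{n\kappa})\}.$$

*Proof.* Since $h^2\le2$, (S7) allows us to assume $\nu\le n$ and $\sum_i\chi_i\le Cn$.

*Step 1: an exponential inequality.* We use a variant of the argument of Zhang (2006). Let $f$ be a conditional normal density, and let $\psi$ be a function of the design with values in $[0,1/4]$. Under $f$, its quadratic form $\chi(f)$ is chi-squared with $m$ degrees of freedom. The bound $e^{\psi\chi/2}-1\le\psi\chi e^{\chi/8}$ and the Cauchy–Schwarz inequality give

$$E\int\sqrt{ff^*}\,e^{\psi\chi(f)/2}dy\le1-\tfrac12h^2(f)+CE\psi.$$

Fix a prior $\Pi$ on pairs $(f,\psi)$ that does not depend on the data. Apply Markov's inequality to the prior average of the resulting exponential variable, and then the variational formula for relative entropy. With probability at least $1-1/q$, every distribution $\Pi'$ satisfies

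$$E_{\Pi'}\Big\{\ell(f)+\sum_i\psi_i\chi_i(f)-\ell^*+nh^2(f)-CnE\psi\Big\}\le2\,\mathrm{KL}(\Pi'\|\Pi)+2\log q.\tag{S8}$$

Our prior is an equal mixture of the two constructions below. Each first chooses a set of $\nu-1$ false effects with probability at least $2^{-\nu}(p+q)^{1-\nu}$. This choice adds at most $C\nu\log q$ to the relative entropy.

*Step 2: the bound $\kappa^2$.* Consider $\bar\Sigma$ and the coordinates of $\eta$ that involve only intercepts, true effects, and the chosen false effects. There are at most $C(\nu+\kappa^2)$ of them. Add independent $N(0,K^2/n)$ noise to these coordinates, starting from $\eta(\theta^*)$ under $\Pi$ and from $\eta(\theta)$ under $\Pi'$. This contributes relative entropy $n\delta^2/(2K^2)$.

Take $\psi=0$. Define $f$ through (S3), projecting its covariance onto $\{\Sigma\succeq I/(2R)\}$. For every design, the perturbation $(e,\Delta)$ of $(\mu,\Sigma)$ before projection is centered, with second moment at most $V=CK^2(\nu+\kappa^2)/n$. The projection does not increase $\|\Delta\|$. It acts only if $\|\Delta\|\ge1/(2R)$, so it moves the covariance by at most $2R\|\Delta\|^2$.

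Hence (S1) and (S2) give

$$E_{\Pi'}\ell(f)\ge\ell(\theta)-CV\sum_i(1+\chi_i),\qquad E_{\Pi'}h^2(f)\ge\tfrac12h^2(\theta)-CV.$$

Insert these in (S8). By Lemma 1, a large constant $K$ absorbs $n\delta^2/K^2$ into the Hellinger term. This proves the bound with $\kappa^2$.

*Step 3: the bound $\tau\sqrt{n\kappa}$.* Assume $\kappa\ge1$, and let $F$ now be the set of nonzero false random effects. Regressing on the intercept and the effects in $\mathcal K$ gives $\Psi=BB^T+\Phi$. Here $B$ has $|\mathcal K|+1$ columns, and $\Phi\succeq0$ is supported on $F$ with $\operatorname{tr}\Phi\le\tau$.

Round $(\beta,\sigma^2,B)$ to a grid of mesh $n^{-C}$, fine enough to change $\ell$ and $nh^2$ by at most 1. Let $\bar\tau$ be the least multiple of $1/n$ exceeding $\tau$, and put

$$s^2=c_0\bar\tau/\kappa,\qquad r=r_0+\lceil\bar\tau\sqrt{n/\kappa}\,\rceil,$$

with $c_0$ a small constant and $r_0$ a large integer. Given the support, these discrete quantities take at most $n^{C\nu}$ values. A uniform prior on them costs $C\nu\log q$, by (A3).

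For the rounded parameter, write $\Sigma_i=S_i+A_i$, where

$$S_i=\sigma^2I+Z_iBB^TZ_i^T-s^2Z_{iF}Z_{iF}^T,\qquad A_i=Z_{iF}(\Phi+s^2I)Z_{iF}^T.$$

Since $z$ and $\bar\tau$ are bounded, a small $c_0$ ensures $S_i\succeq I/(2R)$.

Let $\xi_1,\dots,\xi_r$ be i.i.d., with law $N(0,s^2I)$ under $\Pi$ and $N(0,\Phi+s^2I)$ under $\Pi'$. This contributes relative entropy at most $r\operatorname{tr}\Phi/(2s^2)\le Cr\kappa$. Define $f$ by replacing $A_i$ with

$$A_i'=r^{-1}\sum_{l=1}^rZ_{iF}\xi_l\xi_l^TZ_{iF}^T.$$

Fix a subject and omit its index. Under $\Pi'$, $A'$ has the law of $A^{1/2}WA^{1/2}$, where $rW$ is a standard $m\times m$ Wishart matrix with $r$ degrees of freedom. The perturbation $\Delta=A'-A$ is centered and satisfies

$$\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|\le C\min(1,\|A\|)\|W-I\|,\qquad(\Sigma+\Delta)^{-1}\preceq(1+\|W^{-1}\|)\Sigma^{-1}.$$

For $r\ge r_0$, we have $E\|W-I\|^4\le C/r^2$ and $E\|W^{-1}\|^2\le C$. By (S1), the expected loss in log density is therefore at most $Cr^{-1}\min(1,\|A\|)^2\chi$.

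With probability at least $1/2$, $\|W-I\|\le1/2$. On that event, $\|A'\|\ge\|A\|/2$ and $\chi(f)\ge2\chi/3$. The expected loss is thus at most $E_{\Pi'}\{\psi\chi(f)\}$ for

$$\psi=C_2r^{-1}\min(1,\|A'\|)^2,$$

with a constant $C_2$ independent of $r$. Enlarging $r_0$ ensures $\psi\le1/4$.

Over the design, $E\|Z_{iF}x\|^4\le C\|x\|^4$ for every $x$. The spectral decomposition of $\Phi+s^2I$ and the triangle inequality then give $E\|A\|^2\le C\bar\tau^2$. Hence $E_{\Pi'}E\psi\le C\bar\tau^2/r$. By (S2), the expected squared Hellinger distance between $f$ and the density of the rounded parameter has the same bound. Now (S8) yields

$$\ell(\theta)-\ell^*\le-cnh^2+C(n\bar\tau^2/r+r\kappa+\nu\log q).$$

The choice of $r$ completes the proof. ∎

In case (a), we use $\tau\le C$ and $\min(\kappa^2,\sqrt{n\kappa})\le\kappa\min(q,n^{1/3})$.

In case (b), Lemma 1 bounds $\tau\sqrt{n\kappa}$ by an arbitrarily small multiple of $nh^2$ plus $C\kappa$. Here positive semidefiniteness itself acts as a regularizer, as in Slawski *et al.* (2015).

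Let $\iota=1$ in case (c) and $\iota=0$ otherwise. In all three cases we obtain

$$\ell(\theta)-\ell^*\le-cnh^2+Cn\omega^2\nu+C\iota\kappa^2.\tag{S9}$$

#### S3.2 | Small false effects

Call $|\beta_j|$ or $\sqrt{D_{kk}}$ the *size* of an effect. Let $t_l$ run over the nonzero sizes of the false effects, and define

$$p_l=\min(1,t_l/\omega),\qquad\nu_\omega=1+\sum_lp_l.$$

**Lemma 4.** *W.h.p., (S9) holds on $\mathbb T$ with $\nu_\omega$ in place of $\nu$.*

*Proof.* We use Maurey's sampling method (Pisier, 1981). By (S7), we may assume $\omega^2\nu_\omega\le1$ and $\sum_i\chi_i\le Cn$.

Pack the nonzero false effects into groups with $\sum p_l\le1$ in each, so that at most one group has total at most $1/2$. There are at most $2\nu_\omega-1$ groups. Independently in each group, retain at most one effect, choosing $l$ with probability $p_l$. Divide its coefficient, or its row of $L$, by $p_l$, and set the others to zero.

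The resulting $\theta'$ has $\nu(\theta')\le2\nu_\omega$ and $\kappa(\theta')\le\kappa(\theta)$. It belongs to $\mathbb T$ with $R+2$ in place of $R$, where (S9) is also valid.

For every design, $e=X(\beta'-\beta)$ and $N=\sigma Z(L'-L)$ are centered, and

$$E(\|e\|^2+\|N\|^2)\le C\sum_{p_l<1}t_l^2/p_l\le V:=C\omega^2\nu_\omega.$$

Since $E\Sigma'=\Sigma+E(NN^T)$, concavity gives $E\log\det\Sigma'\le\log\det\Sigma+CV$. Moreover,

$$\chi=\min_x\{\sigma^{-2}\|y-\mu-\sigma ZLx\|^2+\|x\|^2\}.$$

The minimizing $x$ has $\|x\|^2\le\chi$. Using it in the corresponding formula for $\chi'$ gives $E\chi'\le\chi+CV(1+\chi)$. Therefore $E\ell(\theta')\ge\ell(\theta)-CnV$.

Couple the two models through the same standardized random effects. Their relative entropy, and hence their squared Hellinger distance, is at most $(\|e\|^2+\|N\|^2)/(2\sigma^2)$. Thus $Eh^2(\theta')\ge h^2(\theta)/2-CV$. Applying (S9) to $\theta'$ and averaging proves the lemma. ∎

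#### S3.3 | Exact selection

Let $\hat\theta$ be a global minimizer. Let $\mathcal U$ be the sum of $P_\lambda$ over the sizes of its false effects. Let $\mathcal B$ be the sum over true effects of $P_\lambda(\text{true size})-P_\lambda(\text{estimated size})$.

Comparison with $\theta^*$ and Lemmas 1 and 4 give

$$c\delta^2+\mathcal U\le C\omega^2\nu_\omega+\mathcal B.$$

In case (c), we have used two further facts. The quadratic charge dominates $C\kappa^2$ for large $a$, and its value at the truth is at most $n\omega^2$ for large $n$.

By (B), $\mathcal U\ge c_Pa\omega^2(\nu_\omega-1)$. For large $a_0$, it follows that

$$c\delta^2+\mathcal U/2\le C\omega^2+\mathcal B.\tag{S10}$$

*No true effect is lost.* Since $\mathcal B\le C\lambda^2$, (S10) gives $\delta\le C\lambda$. For large $a_0$, the signal conditions then imply $|\hat\beta_j|\ge C_P\lambda$ on $\mathcal J$ and $\hat D_{kk}\ge\lambda$ on $\mathcal K$. As $\lambda\to0$, all these estimated sizes lie where $P_\lambda$ is maximal. Hence $\mathcal B\le0$.

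*No false effect is kept.* Now (S10) gives $\delta\le C\omega$ and $\mathcal U\le C\omega^2$. For large $a_0$, (B) forces every false size to be below $\lambda$. Their sum $T$ then satisfies $T\le\mathcal U/(c_P\lambda)\le\omega$.

Set all false effects to zero, moving linearly in $(\beta,\Psi)$. The path stays in $\mathbb T$. Its $\ell_1$ length is at most $CT$, because $|\Psi_{kl}|\le\sigma^2\sqrt{D_{kk}D_{ll}}$. By (S3) and the bounds on $\delta$ and $T$, every $\mu_i$ and $\Sigma_i$ stays within $C\omega$ of its true value.

At the truth, the scores for the $\beta_j$ and $\Psi_{kl}$ are sums of centered, uniformly subexponential variables. Bernstein's inequality and (A3) bound all of them by $C\sqrt{n\log q}\le Cn\omega$ w.h.p. Along the path, they differ from those values by at most

$$C\omega\sum_i(1+\|y_i-\mu_i^*\|^2)\le Cn\omega.$$

The move therefore lowers $\ell$ by at most $Cn\omega T$, and lowers the penalty by at least $c_Pan\omega T$. For large $a_0$, optimality forces $T=0$. ∎

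### S4 | The lower bound for all procedures

Take the configuration of Theorem 1, with any design satisfying (A1). Place the variance $v$ at a uniformly chosen index in $\{1,\dots,q\}$. Each of these $q$ laws has relative entropy at most $Cnv^2$ from the law without a slope, because the covariance of each subject changes by $O(v)$.

By Fano's inequality, any procedure identifies the index with average probability at most $(Cnv^2+\log2)/\log q$. This tends to zero if $v=o(\rho_n)$. Together with Theorems 1 and 3, this proves the entries of Table 1. ∎
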